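# A short convergence proof for Kiwiel's phase I-phase II method for inequality constrained minimax problems

Claude

*Autonomous unpublished manuscript*

We give a short direct proof of Kiwiel's theorem that every accumulation point of his phase I-phase II method is a Fritz John point, and that the subproblem multipliers approach its multiplier set. The assumptions are his: continuously differentiable data, bounds on the variable metric, and the Cottle constraint qualification at the infeasible points of the initial level set. Both proofs also need that the method does not stay infeasible forever after a line search has found a feasible point. An example shows that the theorem fails otherwise. Our proof examines one function at one trial point per iteration. Under Kiwiel's convexity and second order assumptions, the same estimate gives linear convergence from a feasible start, now with direct prediction steps allowed.

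## 1. Introduction

This paper concerns the method of Kiwiel [5] for minimizing one finite maximum of smooth functions while keeping another nonpositive. The method extends those of Pironneau and Polak [8] and of Polak, Trahan and Mayne [10]. It allows an infeasible start, a variable metric, subproblems containing only the nearly active functions, two line search rules, and unit steps accepted without a sufficient decrease test.

The principal result of [5] is its Theorem 5.7 on global convergence. Its proof bounds the directions, expands all the functions uniformly from above and below, and compares the omitted functions with the retained ones. This produces a common interval of acceptable stepsizes near a nonstationary point. A contradiction is then derived in three cases.

We know of no other proof for this method. Polak and He [9] obtained a simpler analysis by designing a method with a single stepsize rule. Li and Milz [6] analyze another infeasible-start method, with Lipschitz continuous gradients. Closest to our argument is the classical use of the last rejected Armijo step, see Bertsekas [1, Section 1.2]. For nonsmooth line search analyses of this kind see Burke [2], Burke and Engle [3], and Malitsky and Ochs [7]. These works treat a fixed merit function. The argument in [1] passes to a limiting direction, [3] assumes bounded directions and Lipschitz continuous derivatives, and [7] works on a compact set.

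We borrow the rejected step from this tradition. Three observations then shorten the proof.

1. Adding the control variable $\eta^k$ of the method to the merit function gives one descent inequality for all kinds of steps.
2. A short step is caused by a single function, and the inequality expressing this forces that function to be present in the subproblem. No other function has to be expanded.
3. The bound $\beta_1|d^k|^2\le\theta_k$ on the direction in terms of the predicted decrease both localizes the trial point and removes the direction from the final estimate.

Thus we need no uniform bound on the directions, no limiting direction, no common stepsize interval and no continuity property of the subproblem. Beyond elementary calculus, we use only the Kuhn-Tucker conditions for a convex quadratic program.

Sections 2–4 recall the problem, the subproblem and the method. Section 5 proves global convergence and section 6 the linear rate. Section 7 treats the variants proposed in [5], and section 8 concludes.

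We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, $g'$ and $g''$ for the gradient and Hessian, and $r_+=\max\{r,0\}$. The symbol $\xrightarrow{K}$ denotes convergence along an infinite index set $K$.

## 2. Problem statement

Let $g_1,\dots,g_{n+m}:R^N\to R$ be continuously differentiable. The problem is

$$\text{minimize } f_0(x)=\max_{j\le n}g_j(x)\quad\text{subject to}\quad f(x)=\max_{j>n}g_j(x)\le0.\tag{2.1}$$

Define the slacks

$$a_j(x)=\begin{cases}f_0(x)+f(x)_+-g_j(x),& j\le n,\\ f(x)_+-g_j(x),& j>n.\end{cases}\tag{2.2}$$

They are continuous and nonnegative, and at each $x$ at least one of them vanishes. Let $W=\{w\in R^{n+m}:w\ge0,\ \sum_j w_j=1\}$, and abbreviate $w_0=w_1+\dots+w_n$. Consider the system

$$w\in W,\qquad\sum_jw_jg_j'(x)=0,\qquad\sum_jw_ja_j(x)=0.\tag{2.3}$$

For feasible $x$ these are the Fritz John conditions. We then denote their solution set by $W(x)$, and call $x$ a *Fritz John point* if $W(x)\neq\emptyset$. The Kuhn-Tucker multipliers at $x$ form the set $UV(x)=\{w/w_0:w\in W(x),\ w_0>0\}$.

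The *Cottle constraint qualification* holds at $x$ if either $f(x)<0$ or

$$0\notin\operatorname{conv}\{g_j'(x):j>n,\ g_j(x)=f(x)\}.$$

**PROPOSITION 2.1.** *If (2.3) and the Cottle constraint qualification hold at $x$, then $w_0>0$ and $x$ is feasible.*

*Proof.* If $w_0=0$, then $w$ is supported on indices $j>n$ with $g_j(x)=f(x)_+$. For these indices $g_j(x)=f(x)\ge0$, so (2.3) violates the qualification. Hence $w_j>0$ for some $j\le n$, and then $0=a_j(x)\ge f(x)_+$. ■

## 3. The search direction finding subproblem

Given $x$, a symmetric positive definite matrix $B$ and $\delta\in(0,+\infty]$, the subproblem is

$$\begin{aligned}&\underset{(d,\theta)}{\text{minimize}}\quad\tfrac12\langle Bd,d\rangle-\theta\\&\text{subject to}\quad\langle g_j'(x),d\rangle+\theta\le a_j(x)\quad\text{for all } j\text{ with }a_j(x)\le\delta.\end{aligned}\tag{3.1}$$

Our $\theta$ is $-d_0$ in the notation of [5]. There is at least one constraint, and eliminating $\theta$ leaves a strongly convex function of $d$. So (3.1) has a unique solution. Take any Lagrange multiplier $w$ and extend it by zeros to the omitted indices. Stationarity and the sum of the complementarity conditions give

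$$w\in W,\qquad\sum_jw_jg_j'(x)=-Bd,\qquad\theta=\langle Bd,d\rangle+\sum_jw_ja_j(x).\tag{3.2}$$

## 4. The method

At the iterate $x^k$ put $\psi_k(y)=\max\{f_0(y)-f_0(x^k),f(y)\}$. The improvement function is $\rho_k=\psi_k$ if $x^k$ is feasible, in which case $\rho_k(x^k)=0$, and $\rho_k=f$ otherwise. By (2.2),

$$\rho_k(y)-\rho_k(x^k)=\max_j\,[g_j(y)-g_j(x^k)-a_j(x^k)],\tag{4.1}$$

where $j$ runs over all indices if $x^k$ is feasible, and over $j>n$ otherwise.

**The algorithm** ([5], with zero stopping tolerance)

*Step 0.* Choose $x^1\in R^N$, $\bar\delta>0$, $\eta^1\ge0$, $\gamma\in[0,1)$, $\mu_0\in(0,1)$ and $0<\mu_1<\mu_2<1$. Set $k=1$.

*Step 1 (Direction).* Choose $\delta^k\ge\bar\delta$ and a symmetric positive definite $B_k$. Let $(d^k,\theta_k)$ and $w^k$ be the solution and a multiplier of (3.1) for $(x^k,B_k,\delta^k)$.

*Step 2.* Stop if $\theta_k=0$.

*Step 3 (Direct prediction).* If $\rho_k(x^k+d^k)<\rho_k(x^k)$ and $\theta_k\le\gamma\eta^k$, put $t^k=\tilde t^k=1$ and $\tilde x^k=x^k+d^k$, and go to Step 6.

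*Step 4 (Line search).* Find $\tilde t^k>0$ and $\tilde x^k=x^k+\tilde t^kd^k$ by either of two rules.

- Armijo: $\tilde t^k$ is the largest $t\in\{1,\frac12,\frac14,\dots\}$ with $\rho_k(x^k+td^k)-\rho_k(x^k)\le-\mu_0t\theta_k$.
- Goldstein: $-\mu_2\tilde t^k\theta_k\le\rho_k(\tilde x^k)-\rho_k(x^k)\le-\mu_1\tilde t^k\theta_k$. As an exception, a step with $f(\tilde x^k)\le0<f(x^k)$ is also accepted.

*Step 5 (Optional improvement).* Choose $t^k>0$ such that $f(x^k+t^kd^k)\le f(\tilde x^k)$ if $\tilde x^k$ is infeasible, and $\psi_k(x^k+t^kd^k)\le\psi_k(\tilde x^k)$ if $\tilde x^k$ is feasible.

*Step 6.* Put $x^{k+1}=x^k+t^kd^k$ and $\eta^{k+1}=\max\{\gamma\eta^k,\min\{\eta^k,\theta_k\}\}$. Return to Step 1 with $k+1$.

The Armijo search is finite: at $t=0$, each bracket in (4.1) with $y=x^k+td^k$ is either negative, or zero with slope at most $-\theta_k$. If the method stops, (3.2) reduces to (2.3). Then $x^k$ is a Fritz John point, provided that it is feasible or satisfies the Cottle constraint qualification. From now on the sequence $\{x^k\}$ is infinite, so $\theta_k>0$.

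We make two standing assumptions. The first is (5.1) of [5]: for some $\beta_1,\beta_2>0$ and all $k$,

$$\beta_1|d^k|^2\le\langle B_kd^k,d^k\rangle,\qquad|B_kd^k|\le\beta_2|d^k|.\tag{4.2}$$

With (3.2) it gives

$$\beta_1|d^k|^2\le\theta_k,\qquad\Big|\sum_jw^k_jg_j'(x^k)\Big|\le\beta_2|d^k|,\qquad0\le\sum_jw_j^ka_j(x^k)\le\theta_k.\tag{4.3}$$

The second is:

$$\text{if no }x^k\text{ is feasible, then no }\tilde x^k\text{ is feasible.}\tag{A}$$

This holds if $x^1$ is feasible. It also holds if Step 5 never exchanges a feasible point for an infeasible one, for instance if $t^k=\tilde t^k$. Kiwiel uses (A) in part (iii) of the proof of his Proposition 5.6, as a consequence of Steps 4 and 5. Read literally, Step 5 does not imply it, and his theorem is false without it.

**EXAMPLE 4.1.** Let $N=n=m=1$, $f_0(x)=-x^2$ and $f(x)=x^2/2-1$. The Cottle constraint qualification holds everywhere. Take $B_k=1$, $\delta^k=\bar\delta=1/2$, $\gamma=0$, $\mu_0=1/4$ and $x^1=2$. Then $d^1=-2$ and $\theta_1=4$, and Armijo's rule gives the feasible point $\tilde x^1=0$. Since $\psi_1(-2)=1\le4=\psi_1(0)$, Step 5 permits $-2$ as the next iterate. By symmetry, the iterates may alternate between the infeasible points $\pm2$.

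## 5. Convergence

Put $\alpha=\min\{\mu_0,\mu_1,1-\gamma\}$ and $\mu=\max\{\mu_0,\mu_2\}<1$. If some iterate is feasible, let $x^{k_0}$ be the first one and set $F=f_0$. Otherwise set $k_0=1$ and $F=f$. Define

$$V_k=F(x^k)+\eta^k.$$

**PROPOSITION 5.1.** *The successor of a feasible iterate is feasible. For $k\ge k_0$ we have $F(x^{k+1})\le F(x^k)$ and*

$$V_k-V_{k+1}\ge\alpha\tilde t^k\theta_k.\tag{5.1}$$

*If $\{x^k\}$ has an accumulation point, then $\tilde t^k\theta_k\to0$.*

*Proof.* Suppose that $x^k$ is feasible or that no iterate is. By (A), the Goldstein exception does not occur. A line search therefore gives

$$\rho_k(x^{k+1})\le\rho_k(\tilde x^k)\le\rho_k(x^k)-\alpha\tilde t^k\theta_k.\tag{5.2}$$

The second inequality comes from Step 4. Together with (A) it shows that $\tilde x^k$ is feasible exactly when $x^k$ is, so the first inequality is Step 5. A direct prediction gives instead

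$$\rho_k(x^{k+1})<\rho_k(x^k),\qquad\eta^k-\eta^{k+1}=(1-\gamma)\eta^k\ge\alpha\theta_k.$$

Both kinds of step thus preserve feasibility, so the above covers every $k\ge k_0$. The two asserted inequalities follow because $F(x^{k+1})-F(x^k)\le\rho_k(x^{k+1})-\rho_k(x^k)$ and $\eta^{k+1}\le\eta^k$. If $\bar x$ is an accumulation point, then $V_k\ge F(x^k)\ge F(\bar x)$ for $k\ge k_0$, so (5.1) gives $\sum_k\tilde t^k\theta_k<\infty$. ■

The key estimate says that after a short step, $\theta_k$ is controlled by the variation of one gradient over a short distance.

**PROPOSITION 5.2.** *Let $x^k\xrightarrow{K}\bar x$, with $\tilde t^k<1$ for $k\in K$. Then $\tilde t^k|d^k|\xrightarrow{K}0$, and for every large $k\in K$ there are an index $j$ and a point $z$ such that*

$$|z-x^k|\le2\tilde t^k|d^k|,\qquad(1-\mu)\sqrt{\beta_1\theta_k}\le|g_j'(z)-g_j'(x^k)|.\tag{5.3}$$

*Proof.* For $k\in K$, (4.3) and Proposition 5.1 give $\beta_1(\tilde t^k|d^k|)^2\le\tilde t^k\theta_k\to0$.

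Take $k\in K$ with $k\ge k_0$, and write $x,d,\theta$ for $x^k,d^k,\theta_k$. Put $s=2\tilde t^k$ under Armijo's rule and $s=\tilde t^k$ under Goldstein's. Then $0<s\le1$ and $\rho_k(x+sd)-\rho_k(x)\ge-\mu s\theta$. By (4.1), some $j$ satisfies

$$g_j(x+sd)-g_j(x)+\mu s\theta\ge a_j(x).\tag{5.4}$$

The left side tends to zero along $K$, since $x\to\bar x$, $sd\to0$, $s\theta\to0$ and there are finitely many functions. So for large $k$ we have $a_j(x)\le\bar\delta\le\delta^k$, and the $j$-th constraint is present in (3.1). Hence

$$a_j(x)\ge s\,a_j(x)\ge s\langle g_j'(x),d\rangle+s\theta.$$

By the mean value theorem, $g_j(x+sd)-g_j(x)=s\langle g_j'(z),d\rangle$ for some $z$ between $x$ and $x+sd$. Substituting both relations in (5.4) and dividing by $s$, we get

$$(1-\mu)\theta\le\langle g_j'(z)-g_j'(x),d\rangle\le|g_j'(z)-g_j'(x)|\sqrt{\theta/\beta_1}.$$

This yields (5.3). ■

We can now prove Theorem 5.7 of [5].

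**THEOREM 5.3.** *Assume (4.2) and (A), and let the Cottle constraint qualification hold at every $x$ with $0<f(x)\le f(x^1)$. If $x^k\xrightarrow{K}\bar x$, then $\bar x$ is a Fritz John point and*

$$\operatorname{dist}(w^k,W(\bar x))\xrightarrow{K}0.$$

*Proof.* We have $\theta_k\xrightarrow{K}0$. Along the indices with $\tilde t^k\ge1$ this follows from $\tilde t^k\theta_k\to0$. Along the others it follows from Proposition 5.2 and the continuity of the gradients at $\bar x$.

By (4.3), every accumulation point of $\{w^k\}_{k\in K}$ therefore solves (2.3) at $\bar x$. Since $W$ is compact, it only remains to check that $\bar x$ is feasible. If some iterate is feasible, this follows from Proposition 5.1. Otherwise that proposition gives $f(\bar x)\le f(x^1)$. Then either $f(\bar x)\le0$, or the qualification holds at $\bar x$ and Proposition 2.1 applies. ■

Theorem 5.8 of [5] follows at once.

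**THEOREM 5.4.** *In Theorem 5.3, let the Cottle constraint qualification hold also at $\bar x$. Then $UV(\bar x)\ne\emptyset$, $w_0^k>0$ for large $k\in K$, and $\operatorname{dist}(w^k/w_0^k,UV(\bar x))\xrightarrow{K}0$.*

*Proof.* By Proposition 2.1, $w_0>0$ on the nonempty compact set $W(\bar x)$. So the map $w\mapsto w/w_0$ is defined and uniformly continuous near this set, which it sends onto $UV(\bar x)$. Apply Theorem 5.3. ■

## 6. Rate of convergence

Let $L(x,w)=\sum_jw_jg_j(x)$; its derivatives are taken in $x$. We use the assumptions of [5, Section 6], except that we do not require $\gamma=0$.

**HYPOTHESIS 6.1.** All $g_j$ are convex and twice continuously differentiable, $f$ is negative somewhere, and $x^1$ is feasible. The set $D=\{x:f_0(x)\le f_0(x^1),\ f(x)\le0\}$ is compact and $f_0$ is strictly convex on it, so (2.1) has a unique solution $\bar x$. There are $\varepsilon,m_0>0$ such that

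$$\langle y-x,L''(x,w)(y-x)\rangle\ge m_0|y-x|^2$$

for all feasible $x,y$ within $\varepsilon$ of $\bar x$ and all $w\in W$ within $\varepsilon$ of $W(\bar x)$.

This hypothesis is in force throughout the section. The feasible set is convex, so for such $x,y,w$ Taylor's formula gives

$$L(y,w)\ge L(x,w)+\langle L'(x,w),y-x\rangle+\tfrac12m_0|y-x|^2.\tag{6.1}$$

By (2.2), for every feasible $x$ and every $w\in W$,

$$L(x,w)=w_0f_0(x)-\sum_jw_ja_j(x)\le w_0f_0(x).\tag{6.2}$$

Put $e_k=f_0(x^k)-f_0(\bar x)$, $\hat w_0=\min\{w_0:w\in W(\bar x)\}$ and $\kappa=\min\{1,2m_0\beta_1/\beta_2^2\}$.

**PROPOSITION 6.2.** *We have $x^k\to\bar x$, $\operatorname{dist}(w^k,W(\bar x))\to0$, $\hat w_0>0$ and $\inf_k\tilde t^k>0$.*

*Proof.* Let $z$ be a Fritz John point and $w\in W(z)$. Then $z$ minimizes the convex function $L(\cdot,w)$, with value $w_0f_0(z)$. If $w_0$ were zero, this value would be zero, although $L(\cdot,w)\le f$ would be negative somewhere. So $w_0>0$, and (6.2) gives $f_0(z)\le f_0(x)$ for all feasible $x$. Thus $z=\bar x$. The iterates stay in the compact set $D$, so Theorem 5.3 yields the first three claims.

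Let $M>0$ be a Lipschitz constant of all the gradients near $\bar x$. For large $k$ with $\tilde t^k<1$, (5.3) and (4.3) give $(1-\mu)\sqrt{\beta_1\theta_k}\le2M\tilde t^k\sqrt{\theta_k/\beta_1}$. Hence $\tilde t^k\ge(1-\mu)\beta_1/(2M)$. ■

Next we minimize a quadratic lower bound for the Lagrangian, as in [5, 8]. Applying the bound directly at $\bar x$ avoids the auxiliary problem and its dual used there.

**PROPOSITION 6.3.** *For every $\tau\in(0,1)$ and all large $k$,*

$$\theta_k\ge\kappa(1-\tau)\hat w_0e_k,\qquad\tfrac12m_0|x^k-\bar x|^2\le e_k.\tag{6.3}$$

*Proof.* By (6.2), (6.1) and (3.2), for large $k$,

$$w_0^kf_0(\bar x)\ge L(\bar x,w^k)\ge L(x^k,w^k)-|B_kd^k|^2/(2m_0).$$

Using (6.2), (4.2) and (3.2), we obtain

$$w_0^ke_k\le\sum_jw_j^ka_j(x^k)+\frac{\beta_2^2}{2m_0\beta_1}\langle B_kd^k,d^k\rangle\le\theta_k/\kappa.$$

Eventually $w_0^k\ge(1-\tau)\hat w_0$, which proves the first inequality. For the second, take $x=\bar x$, $y=x^k$ and $w\in W(\bar x)$ in (6.1), and use (6.2). ■

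**THEOREM 6.4.** *Assume (4.2) and Hypothesis 6.1.*

(i) *For every $\gamma\in[0,1)$, the sequences $\{f_0(x^k)\}$ and $\{x^k\}$ converge at least R-linearly to $f_0(\bar x)$ and $\bar x$.*

(ii) *If $\gamma=0$, there is $\bar t>0$ with $\rho_k(x^{k+1})\le-\bar t\theta_k$ for all $k$. For any such $\bar t$, any $\tau\in(0,1)$ and all large $k$,*

$$e_{k+1}\le[1-\bar t\kappa(1-\tau)\hat w_0]\,e_k.$$

*Proof.* (i) Let $E_k=e_k+\eta^k$ and $\Delta_k=E_k-E_{k+1}$. By (5.1) and Proposition 6.2, $\theta_k=O(\Delta_k)$. Hence $e_k=O(\Delta_k)$ by (6.3). Since $\eta^{k+1}\le\gamma\eta^k+\theta_k$ and $e_{k+1}\le e_k$, also

$$(1-\gamma)\eta^k\le\eta^k-\eta^{k+1}+\theta_k\le\Delta_k+\theta_k.$$

Thus $E_k\le C\Delta_k$ for some $C>1$ and all large $k$, that is, $E_{k+1}\le(1-1/C)E_k$. The claim follows from $e_k\le E_k$ and (6.3).

(ii) No direct prediction occurs, so by (5.2) we may take $\bar t=\alpha\inf_k\tilde t^k$. For any admissible $\bar t$ we have $e_{k+1}-e_k\le\rho_k(x^{k+1})\le-\bar t\theta_k$, and (6.3) applies. ■

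This contains Theorems 6.5 and 6.6 of [5]. The factor there has $m_0\beta_1/\beta_2^2$ in place of $\kappa$. That number is normalized to be at most 1, so it does not exceed $\kappa$.

## 7. Modifications and extensions

The choice $\delta^k=+\infty$ is already covered. We turn to the other two variants in [5, Section 7].

The feasible direction variant starts from a feasible point, uses $f_0(\cdot)-f_0(x^k)$ in place of $\rho_k$ and $\psi_k$, and accepts only feasible points in Steps 3–5. Only (5.4) needs a new justification. If $x+sd$ is feasible, some $j\le n$ satisfies (5.4) as before. If it is not, any violated constraint satisfies (5.4), because $a_j(x)=-g_j(x)$ for $j>n$.

The same choice of $j$ can be made in the original method when $x^1$ is feasible. Hence Theorem 5.3 then needs $g_1,\dots,g_n$ to be defined and continuously differentiable only near the feasible set, cf. [5, Remark 2.1].

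The second variant follows Han [4] and replaces $\theta_k$ in Steps 2–6 by $\sigma_k=\langle B_kd^k,d^k\rangle$. Since $\beta_1|d^k|^2\le\sigma_k\le\theta_k$, the proofs of Propositions 5.1 and 5.2 hold with $\sigma_k$ in place of $\theta_k$. So $x^k\xrightarrow{K}\bar x$ implies $\sigma_k\xrightarrow{K}0$ and $d^k\xrightarrow{K}0$. A constraint of (3.1) with zero slack gives $\theta_k\le|d^k|\max_j|g_j'(x^k)|\xrightarrow{K}0$. Theorems 5.3 and 5.4 and Propositions 6.2 and 6.3 then follow as before.

The linear rate of this variant was left open in [5]. For Armijo's rule it takes one more estimate.

**PROPOSITION 7.1.** *Assume (4.2) and Hypothesis 6.1. If the second variant always uses Armijo's rule in Step 4, the conclusion of Theorem 6.4(i) holds.*

*Proof.* With $\Delta_k$ as above, it suffices to show that $\theta_k=O(\Delta_k)$, since the rest of the proof of Theorem 6.4(i) is unchanged. We know that $d^k\to0$, $\theta_k\to0$, $\tilde t^k\le1$, $\inf_k\tilde t^k>0$ and $\sigma_k=O(\Delta_k)$.

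Take $y=\tilde x^k$ in (4.1) with $k$ large, and let $M$ be as in the proof of Proposition 6.2. A bracket whose index is present in (3.1) is at most $-\tilde t^k\theta_k+M|d^k|^2$. Any other bracket is at most $-\bar\delta/2\le-\tilde t^k\theta_k$. Therefore

$$-\Delta_k\le e_{k+1}-e_k\le\rho_k(x^{k+1})\le\rho_k(\tilde x^k)\le-\tilde t^k\theta_k+M\sigma_k/\beta_1,$$

which gives $\theta_k=O(\Delta_k)$. ■

## 8. Conclusions

Under Kiwiel's assumptions, with the property (A) made explicit, global convergence of his method follows from the descent inequality (5.1) and one application of the mean value theorem. Under Hypothesis 6.1, the resulting estimate (5.3) also bounds the stepsizes from below. This gives his linear rate, and extends it to direct prediction steps and to Han's version of the Armijo test.

## References

[1] Bertsekas D. P. Nonlinear programming. Second edition. Belmont, Athena Scientific, 1999.

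[2] Burke J. V. Descent methods for composite nondifferentiable optimization problems. *Mathematical Programming* **33** (1985), 260–279.

[3] Burke J. V., Engle A. Line search and trust-region methods for convex-composite optimization. arXiv:1806.05218, 2018.

[4] Han S. P. Variable metric methods for minimizing a class of nondifferentiable functions. *Mathematical Programming* **20** (1981), 1–13.

[5] Kiwiel K. C. A phase I-phase II method for inequality constrained minimax problems. *Control and Cybernetics* **12** (1983), No. 1–2.

[6] Li D., Milz J. A feasible-direction-type method for nonconvex optimization with infeasible starts. arXiv:2610.38842, 2026.

[7] Malitsky Y., Ochs P. Model function based conditional gradient method with Armijo-like line search. arXiv:1901.08087, 2019.

[8] Pironneau O., Polak E. On the rate of convergence of certain methods of centers. *Mathematical Programming* **2** (1972), 230–257.

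[9] Polak E., He L. Unified steerable phase I-phase II method of feasible directions for semi-infinite optimization. *Journal of Optimization Theory and Applications* **69** (1991), 83–107.

[10] Polak E., Trahan R., Mayne D. Q. Combined phase I-phase II methods of feasible directions. *Mathematical Programming* **17** (1979), doi:10.1007/BF01588225.
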